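\documentclass{article}
\usepackage{amssymb, amsmath, amsthm, enumerate}

\theoremstyle{remark}
\newtheorem*{example}{Example (TDC)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumptions*}{Assumptions}

\title{Competition-Based FDR Control Without an Adversary: is the +1 still needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By placing the true nulls periodically, Rajchert and Keich showed that the +1 in the target-decoy FDR estimate $(D+1)/T$ is optimal at the usual levels $\alpha$. We show that it is not optimal in two standard models that exclude such patterns. If the labels are independent and the probability of a decoy win is nondecreasing down the list and at most $1/2$, then for $\alpha\le 0.1$ the +1 can be replaced by $1-\alpha$, which is optimal when $1/\alpha$ is an integer. If the hypotheses are i.i.d., with arbitrary score distributions and null probability at least $\pi_0$, then the optimal constant is $1-(1+o(1))\sqrt{\pi_0\alpha\log(1/\alpha)}$ as $\alpha\to0$. Both guarantees hold for every number of hypotheses.
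\end{abstract}

\section{Introduction}

Suppose that we test $n$ null hypotheses $H_1,\dots,H_n$ and report $R$ discoveries, $I$ of which are true nulls. The false discovery rate is $\mathrm{FDR}=E[I/(R\vee1)]$, and we want as many discoveries as possible subject to $\mathrm{FDR}\le\alpha$ \cite{bh}.

In competition-based testing the hypotheses are ranked, and each carries a label: a target win ($p_j\le c$) or a decoy win ($p_j>c$). A true null is a target win with probability $c$, independently of everything else. Let $T_k$ and $D_k$ count the target and decoy wins among the top $k$ hypotheses. Given an additive constant $t\in[0,1]$, the procedure $SSS_t+$ reports the target wins among the top
\begin{align}
K_t=\textstyle\max_0\displaystyle\Big\{k\in[n]:\frac{D_k+t}{T_k\vee1}\le\frac{1-c}{c}\alpha\Big\} \label{Kt}
\end{align}
hypotheses, where $[n]=\{1,\dots,n\}$ and $\max_0\emptyset=0$. With $t=1$ this is the Selective SeqStep+ (SSS+) of Barber and Cand\`es, who proved that it controls the FDR \cite{bar}. The case $c=1/2$ gives the knockoff filter, as well as target-decoy competition (TDC) in mass spectrometry \cite{elias,he}.

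He et al.\ showed that no $t<1$ works at all levels \cite{he}. Rajchert and Keich showed that fixing the level need not help: for $c=1/2$ and integer $1/\alpha$, every $t<1$ either leaves the procedure unchanged or loses FDR control \cite{rk}. Their counterexample is very regular. At $\alpha=0.1$ it repeats a cycle of eight false nulls and three true nulls, so that the procedure tends to stop where the inequality in \eqref{Kt} has almost no slack. The quality of the hypotheses then oscillates down the list, and the rank of every true null is prescribed exactly. This suggests a question: is the +1 still needed when the ranking is informative, or when the hypotheses are sampled at random?

We show that in both cases it is not, and we find how far it can be lowered. For informative rankings and $\alpha\le0.1$, Theorem \ref{thm1} shows that $t=1-\alpha$ controls the FDR. This is the very constant that fails in \cite{rk}, and it amounts to estimating the FDR by $(D_k+1)/(T_k+1)$. When $1/\alpha$ is an integer, no smaller constant gives a more powerful valid procedure. For i.i.d.\ hypotheses, with no monotonicity, Theorem \ref{thm2} shows that the possible reduction is of the larger order $\sqrt{\alpha\log(1/\alpha)}$, and it identifies the leading constant.

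There are other ways of gaining power over SSS+. Luo, Fithian and Lei use the Gaussian likelihood to enlarge the discovery list of fixed-design knockoffs \cite{lfl}, and Ramdas enlarges that of SSS+ using e-closure \cite{ramdas,xu}. These constructions give new procedures and do not lower the constant in \eqref{Kt}. Our two models are the two-groups model \cite{efron} and a monotone version of its ordered analogue \cite{lei}. Xiang and Weinstein use the same monotonicity to control the boundary FDR \cite{xw}, and Soloff controls that error rate with a randomised offset \cite{soloff}. We are not aware of an earlier finite-sample FDR guarantee, in either model, for a constant $t<1$ that changes the procedure.

\section{An Equivalent Expression for the FDR}

We allow the status of a hypothesis (true or false null) to be random, in which case the FDR also averages over the statuses. Each of our results uses one of the following.

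\begin{assumptions*}\
\begin{enumerate}
\item (Independence.) The $n$ pairs (status, label) are independent, and a true null is a target win with probability $c$.
\item (Informative ranking.) Assumption 1 holds with $c=1/2$, and the probabilities $q_j=P(H_j\text{ is a decoy win})$ satisfy $q_1\le\dots\le q_n\le1/2$.
\item (Random sampling.) The hypotheses are $n$ i.i.d.\ triples (score, status, label), ranked by score with ties broken at random. Each is a true null with probability at least $\pi_0$. Given its score, a true null is a target win with probability $c$.
\end{enumerate}
\end{assumptions*}

Assumption 3 implies Assumption 1 conditionally on the scores. Throughout we write
\[
b=\frac{c}{(1-c)\alpha},\qquad t=1-\frac ub,\qquad 0\le u\le b,
\]
where $b$ and $u$ need not be integers. The ``$\vee1$'' in \eqref{Kt} does not affect the discovery list, so we may take $K_t=\max_0\{k:b(D_k+1)-u\le T_k\}$. Thus $u$ is the number of target wins that we forgive. Define
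\[
Z_k=bD_k-T_k-1,\qquad J=\max\{0\le k\le n:Z_k\le u\},\qquad Y=\frac{Z_J}{T_J+1}.
\]
The next lemma is an instance of the label-flipping argument used, for example, in \cite{bcs,soloff,xw}.

\begin{lemma}\label{flip}
Under Assumption 1, and hence under Assumption 2 or 3,
\[
\mathrm{FDR}(SSS_t+)\le\alpha E\Big(\frac{bD_J}{T_J+1}\Big)=\alpha\big(1+E(Y)\big),
\]
with equality if the false nulls are always target wins.
\end{lemma}

\begin{proof}
Let $x$ and $x'$ be label sequences that differ only at $j$, with a target win in $x$ and a decoy win in $x'$. For $k\ge j$ we have $T_k(x)=T_k(x')+1$ and $b(D_k(x)+1)-T_k(x)=Z_k(x')$. Hence $K_t(x)\ge j$ if and only if $J(x')\ge j$, and in that case $K_t(x)=J(x')$. It follows that
\[
E\Big(\frac{1\{H_j\text{ true, target win},\ j\le K_t\}}{T_{K_t}\vee1}\Big)
=\frac{c}{1-c}E\Big(\frac{1\{H_j\text{ true, decoy win},\ j\le J\}}{T_J+1}\Big).
\]
Sum over $j$ and use $c/(1-c)=\alpha b$.
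\end{proof}

It is convenient to describe $J$ through $\Delta=D_J$. For $0\le d\le D_n$ let $S_d$ be the number of target wins before the $(d+1)$-th decoy win, with $S_{D_n}=T_n$. We say that the level $d$ \emph{qualifies} if $d\le D_n$ and
\[
S_d\ge m_d:=\lceil bd-u-1\rceil .
\]
Level 0 always qualifies, $\Delta$ is the largest qualifying level, and $T_J=S_\Delta$. When $\Delta=0$ we have $Y=-1$. To control the FDR we must show that the outcomes in which $\Delta$ barely qualifies, where $Y$ can be positive, are outweighed by those in which it qualifies with room to spare.

\section{When the Ranking Is Informative}

\begin{example}
In the construction of \cite{rk} with $\alpha=0.1$, the sequence $q_j$ repeats eight 0s and three halves, so Assumption 2 fails. In contrast, suppose that signed statistics are drawn independently from a density $f$, ranked by magnitude and labelled by sign. The odds of a decoy win at magnitude $s$ are then $f(-s)/f(s)$. If the true nulls are $N(0,1)$ and the false nulls are $N(\mu,1)$, with any distribution of $\mu>0$, this ratio is at most 1 and nonincreasing in $s$. Assumption 2 therefore holds conditionally on the magnitudes.
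\end{example}

\begin{theorem}\label{thm1}
Let $c=1/2$ and $\alpha\le0.1$.
\begin{enumerate}[(i)]
\item If $1-\alpha\le t\le1$, then $\mathrm{FDR}(SSS_t+)\le\alpha$ whenever Assumption 2 holds.
\item If $0\le t\le\alpha(\lfloor1/\alpha\rfloor-2)$, then there is an example satisfying Assumption 2 in which $\mathrm{FDR}(SSS_t+)>\alpha$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor1}
Suppose that $1/\alpha\ge10$ is an integer. Then $t=1-\alpha$ is the optimal additive constant under Assumption 2: it controls the FDR, and a smaller $t$ either gives the same procedure or can fail to control the FDR.
\end{corollary}

\begin{proof}[Proof of Corollary]
As $b=1/\alpha$ is an integer, $K_t$ depends on $u$ only through $\lfloor u\rfloor$ (a special case of Theorem 1 of \cite{rk}). So all $t\in(1-2\alpha,1-\alpha]$ give the same procedure, and part (ii) covers $t\le1-2\alpha$.
\end{proof}

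The corollary applies to $\alpha=0.01$, $0.05$ and $0.1$. At $\alpha=0.1$ it allows us to report 9 target wins with no decoy win, 19 with one, and so on, where SSS+ requires 10, 20, and so on.

\begin{proof}[Proof of Theorem \ref{thm1}]
(i) Here $b\ge10$ and $0\le u\le1$. We show that $E(Y)\le0$, using Lemmas \ref{survive}--\ref{losses} of the supplementary. As $E(Y)$ is a polynomial in the $q_j$, we may assume that $q_1>0$.

For $d\ge1$ let $k_d=m_d+d$ and $\zeta_d=bd-m_d-1\in(u-1,u]$. If $\Delta=d$, then $J=k_d+j$ for some $j\ge0$, and
\begin{align}
Y=\frac{\zeta_d-j}{m_d+1+j}. \label{Yd}
\end{align}
This can be positive only when $j=0$. Therefore, with $P_d=P(\Delta=d,\,J=k_d)$,
\[
E(Y^+)\le\sum_d\frac{P_d}{m_d+1},
\]
where $d$ runs over the positive integers with $k_d\le n$. For these $d$ we have $P_d>0$. We pay for the $d$-th term with the negative part $Y^-$ on the events
\begin{gather*}
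A_d=\{\Delta=d,\ k_d+2\le J\le k_d+5\},\\
B_d=\{\Delta=d-1,\ D_{k_d}=d+1\},\qquad C_d=\{D_n=d-1\}.
\end{gather*}
On $C_d$ we have $J=n$ and $\Delta=d-1$. So each of the three families consists of disjoint events. Since $k_d-k_{d-1}\ge11$, the event $C_d$ also meets none of the $A_{d'}$ or $B_{d'}$. Writing $\ell_d(A)=(m_d+1)E(Y^-1_A)/P_d$, it thus suffices to show that
\begin{align}
\tfrac12\ell_d(A_d)+\tfrac12\ell_d(B_d)+\ell_d(C_d)\ge1. \label{pay}
\end{align}

Lemma \ref{losses} provides numbers $\kappa,\rho>0$ with $1/\kappa\le1+(1+1/d)\rho$, together with the following lower bounds:
\begin{align}
\begin{array}{l|cc}
 & d=1 & d\ge2\\ \hline
\ell_d(A_d),\text{ if } n\ge k_d+4 & 0.58+1.8\kappa & 0.67+2.1\kappa\\
\ell_d(B_d) & 9\rho & 0.56\rho\\
\ell_d(C_d),\text{ if } n\le k_d+3 & 2.25\kappa & 2.25\kappa
\end{array} \label{table}
\end{align}
If $d=1$, then $\kappa\ge1-2\rho$. The left side of \eqref{pay} is then at least $1.19$ when $n\ge k_d+4$, and at least $2.25$ otherwise. If $d\ge2$, put $v=1+1.5\rho$, so that $\kappa\ge1/v$ and $0.28\rho\ge0.186(v-1)$. In the same two cases the left side of \eqref{pay} is at least
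\begin{align*}
0.335+1.05/v+0.186(v-1)&\ge0.149+2\sqrt{1.05\cdot0.186}>1.03,\\
2.25/v+0.186(v-1)&\ge-0.186+2\sqrt{2.25\cdot0.186}>1.10,
\end{align*}
respectively. This proves (i).

(ii) Let $\beta=\lfloor b\rfloor$. Take $F=m_1\vee0$ false nulls that are always target wins, followed by $\beta$ true nulls. As $m_1=\lceil bt\rceil-1$, we have $F+1\le b-2$. No level $d\ge2$ can qualify, because $m_d+d\ge m_1+\beta+2>n$. Level 1 qualifies whenever $D_n\ge1$.

Extend the null labels to an infinite sequence of fair coin tosses, and let $X$ count its target wins before its second decoy win. Then $S_1\le F+X$, and $X$ has mean 2, variance 4 and third central moment 12. By Cauchy--Schwarz,
\[
E\Big(\frac{b}{b-2+X}\Big)-1=E\Big(\frac{(X-2)^2}{b(b-2+X)}\Big)\ge\frac{4^2}{b(4b+12)}.
\]
The event $D_n=0$ has probability $2^{-\beta}$, and on it $b/(b-2+X)\le1$. The equality case of Lemma \ref{flip} now gives
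\[
\mathrm{FDR}/\alpha\ge1+\frac4{b(b+3)}-2^{-\beta}>1. \qedhere
\]
\end{proof}

\section{When the Hypotheses Are Sampled at Random}

Assumption 3 places no shape constraint on the score distributions. They may depend on $n$ and $\alpha$, and they may oscillate so as to imitate the construction of \cite{rk}. However, they cannot prescribe the ranks.

\begin{theorem}\label{thm2}
Fix $c,\pi_0,\epsilon\in(0,1)$, and let $\sigma=\sqrt{\pi_0b\log b}$. There is a $b_0=b_0(c,\pi_0,\epsilon)$ such that the following hold for all $b\ge b_0$, with $t=1-u/b$.
\begin{enumerate}[(i)]
\item If $0\le u\le(1-\epsilon)\sigma$, then $\mathrm{FDR}(SSS_t+)\le\alpha$ for every $n$ and every distribution satisfying Assumption 3.
\item If $(1+\epsilon)\sigma\le u\le b$, then there is an example satisfying Assumption 3 in which $\mathrm{FDR}(SSS_t+)>\alpha$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For $c=1/2$, the infimum of the constants $t\in[0,1]$ that always control the FDR under Assumption 3 is $1-(1+o(1))\sqrt{\pi_0\alpha\log(1/\alpha)}$ as $\alpha\to0$.
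\end{corollary}

\begin{proof}[Proof of Corollary]
Put $b=1/\alpha$ in Theorem \ref{thm2} and let $\epsilon\to0$.
\end{proof}

The rate has a simple explanation. Near the first threshold the number of target wins has variance about $\pi_0b$ or more, and narrowly missing a threshold can cost about $b$ in $Z_J$. A distribution that aims to clear the threshold by $x$ therefore pays roughly $x+be^{-x^2/(2\pi_0b)}$, which is smallest near $x=\sigma$. The difficulty is to make this precise for all score distributions at once.

\begin{proof}[Proof of Theorem \ref{thm2}]
(i) Here and in the supplementary, ``for large $b$'' is uniform in $n$, $u$ and the distribution. For large $b$ we have $m_d\ge bd/2$ for all $d\ge1$. If $n<b/2$ then $Y=-1$, so assume that $n\ge b/2$. Then $\Delta+1\le4n/b$.

Since $Y$ is roughly $Z_J/(b\Delta)$, we work with the probability measure
\begin{align}
d\nu=\frac{dP}{W(\Delta+1)},\qquad W=E\Big(\frac1{\Delta+1}\Big)\ge\frac b{4n}. \label{nu}
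\end{align}
Let $r=\lceil(1-\epsilon/2)\sigma\rceil$, and define
\[
\mathcal A=\{\Delta\ge1,\ S_\Delta<m_\Delta+r\},\quad
\mathcal A'=\mathcal A\cap\{S_{\Delta-1}\ge m_\Delta\},\quad
\mathcal L=\{Z_J\le-b/2\}.
\]
On $\mathcal A$ the last level qualifies narrowly. On $\mathcal A'$ it had, in addition, collected enough target wins before the $\Delta$-th decoy win.

We bound $b(\Delta+1)Y$. On $\mathcal A$ it is at most $4\sigma$, as $Z_J\le\sigma$ and $T_J+1\ge b(\Delta+1)/4$. When $\Delta=0$ it equals $-b$. If $Z_J\le-z$ with $0<z\le b$, then
\[
Y=\frac{Z_J}{b\Delta-Z_J}\le-\frac{z}{b(\Delta+1)}.
\]
This applies with $z=\epsilon\sigma/2$ when $\Delta\ge1$ and $\mathcal A$ fails, since then $Z_J\le u-r$. It applies with $z=b/2$ on $\mathcal L$. Hence, for large $b$,
\begin{align}
\frac{b\,E(Y)}{W}\le-\frac{\epsilon\sigma}2+5\sigma\,\nu(\mathcal A)-\frac b4\,\nu(\mathcal L). \label{main}
\end{align}

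It remains to show that $\mathcal A$ cannot be likely unless $\mathcal L$ is likely enough. This takes three lemmas from the supplementary. Put $\eta=\epsilon/40$. Lemma \ref{double} gives a $\delta>0$ such that
\[
\nu(\mathcal A)\le2\eta+\nu(\mathcal A')/\delta .
\]
Lemma \ref{typical} gives an event $\mathcal T_w$, on which the scores are regularly spaced, with $\nu(\mathcal T_w^c)\le\eta\delta$. Finally, in Lemma \ref{move} we remove $r$ target wins from the top of the list, which turns $\mathcal A'$ into $\mathcal L$, and obtain
\[
\nu(\mathcal A'\cap\mathcal T_w)\le b^{1/2-\epsilon/4}\nu(\mathcal L).
\]
Together these give $\nu(\mathcal A)\le3\eta+\delta^{-1}b^{1/2-\epsilon/4}\nu(\mathcal L)$ for large $b$, where $\delta$ does not depend on $b$. As $15\eta<\epsilon/2$ and $\sigma b^{1/2-\epsilon/4}=o(b)$, the right side of \eqref{main} is negative for large $b$. Lemma \ref{flip} completes the proof of (i).

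(ii) Let each hypothesis be a true null with probability $\pi_0$. Let the false nulls always be target wins and outrank all the true nulls, and take $n=\lfloor(b-\epsilon\sigma/2)/(1-\pi_0)\rfloor$. The number $F$ of false nulls is binomial, with mean $b-\epsilon\sigma/2+O(1)$ and variance at most $\pi_0b$. By Bernstein's inequality, and because $P(D_n=0)$ is exponentially small, the event
\[
B=\{F\ge b-(1+\epsilon)\sigma,\ D_n\ge1\}
\]
has probability $1-O(b^{-1/2})$. On $B$ level 1 qualifies, so $\Delta\ge1$.

Extend the null labels to an infinite i.i.d.\ sequence, and let $X_i$ count its target wins between its $(i-1)$-th and $i$-th decoy wins. The variable $X^*=\sup_{d\ge1}(X_1+\dots+X_{d+1})/d$ has a finite mean that depends only on $c$, by Doob's inequality for the reversed martingale of sample means. On $B$ we have $(S_\Delta+1)/\Delta\le F+1+X^*$. By Lemma \ref{flip} and Cauchy--Schwarz,
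\[
\frac{\mathrm{FDR}}\alpha\ge E\Big(\frac{b\,1_B}{F+1+X^*}\Big)\ge\frac{b\,P(B)^2}{b-\epsilon\sigma/2+O(1)}.
\]
This exceeds 1 for large $b$, because $\sigma/\sqrt b\to\infty$.
\end{proof}

\section{Discussion}

For TDC with an integer $b=1/\alpha$, the number of target wins that can be forgiven depends on how the true nulls come to be placed. It is 0 if they can be placed arbitrarily \cite{rk}. It is exactly 1 if the ranking is informative and $b\ge10$. It is asymptotically $\sqrt{\pi_0b\log b}$ if the hypotheses are sampled at random. The example in Theorem \ref{thm2}(ii) satisfies Assumption 2 given the scores, so imposing both assumptions does not change the last answer. Exchangeability cannot replace random sampling, since shuffling the names of the hypotheses makes the construction of \cite{rk} exchangeable.

Theorem \ref{thm1} can be used as it stands, but we have not made the threshold $b_0$ of Theorem \ref{thm2} explicit. For instance, the asymptotic formula evaluates to $t\approx0.80$ at $\alpha=0.01$ and $\pi_0=0.9$, and our proof does not certify this value. We also do not know whether Theorem \ref{thm1}(i) extends to $\alpha=0.2$.

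Finally, both theorems assume that all the labels are independent, including those of the false nulls. This is part of the two-groups model, but it need not hold for knockoff statistics in a general regression problem.

\newpage
\section*{Supplementary}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Definition}\\
$b,\ u$ & $b=c/((1-c)\alpha)$ and $t=1-u/b$\\
$Z_k,\ J$ & $Z_k=bD_k-T_k-1$, and the last $k$ with $Z_k\le u$\\
$Y$ & $Z_J/(T_J+1)$\\
$S_d$ & The number of target wins before the $(d+1)$-th decoy win\\
$m_d,\ k_d$ & $m_d=\lceil bd-u-1\rceil$ and $k_d=m_d+d$\\
$\Delta$ & $D_J$, the largest level $d$ with $S_d\ge m_d$\\
$q_j,\ \theta_j$ & The probability of a decoy win at rank $j$, and $q_j/(1-q_j)$\\
$\nu$ & The law of the data reweighted by $1/(\Delta+1)$\\
\hline
\end{tabular}
\caption{Summary of notation}
\end{table}

\section*{Lemmas for Theorem \ref{thm1}}

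In this section Assumption 2 holds with $q_1>0$, and $b\ge10$, $0\le u\le1$. Let
\[
h_k(y)=P(y+Z_l-Z_k>0\text{ for all }k\le l\le n).
\]
Then $h_k(y)=0$ for $y\le0$, while for $y>0$ and $k<n$,
\begin{align}
h_k(y)=(1-q_{k+1})h_{k+1}(y-1)+q_{k+1}h_{k+1}(y+b). \label{rec}
\end{align}
The equation $2z=1+z^{b+1}$ has a root $z\in(0.5,0.501)$. The function $H(y)=1-z^y$ is increasing and satisfies $2H(y)=H(y-1)+H(y+b)$ for all real $y$.

The next lemma says that conditioning the walk to survive hardly pushes the probability of a target win below $1/2$. It is the main use of monotonicity.

\begin{lemma}\label{survive}
For $0\le k<n$ and $y>0$,
\[
(1-q_{k+1})h_{k+1}(y-1)\ge\frac{H(y-1)}{2H(y)}\,h_k(y).
\]
\end{lemma}

\begin{proof}
For $y\le1$ the right side is at most 0, so let $y>1$. We use backward induction on $k$. If $k=n-1$, the left side is at least $1/2$ and the right side is at most $1/2$.

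For $k<n-1$ put $h^-=h_{k+1}(y-1)$ and $h^+=h_{k+1}(y+b)$. Expand $h^-$ by \eqref{rec}, and apply the induction hypothesis at $y-1$ and at $y+b$:
\[
h^-\ge\frac{H(y-2)}{2H(y-1)}\,h^-+\theta_{k+2}\frac{H(y+b-1)}{2H(y+b)}\,h^+ .
\]
Since $2H(y-1)-H(y-2)=H(y+b-1)$ and $\theta_{k+1}\le\theta_{k+2}$, this gives $\theta_{k+1}h^+\le h^-H(y+b)/H(y-1)$. Therefore
\[
h_k(y)=(1-q_{k+1})(h^-+\theta_{k+1}h^+)\le(1-q_{k+1})\,h^-\,\frac{2H(y)}{H(y-1)}. \qedhere
\]
\end{proof}

\begin{lemma}\label{pb}
Let $1\le d<k\le n$, $f_i=P(D_k=i)$ and $\theta\ge\theta_k$.
\begin{enumerate}[(a)]
\item The numbers $\kappa=\theta f_{d-1}/f_d$ and $\rho=f_{d+1}/(\theta f_d)$ satisfy $1/\kappa\le1+(1+1/d)\rho$.
\item Let $N_w$ count the decoy wins at ranks $k-w+1,\dots,k$. Given $D_k=d+1$, the variable $N_w$ is stochastically at least as large as it would be if the $d+1$ decoy wins were placed uniformly at random in $[k]$.
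\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $f_i$ are proportional to the elementary symmetric polynomials $e_i$ in $\theta_1,\dots,\theta_k$. Multiplying out gives $e_1e_{d-1}\ge de_d$ and $e_1e_d\le(d+1)e_{d+1}+d\theta e_d$. Hence $de_d/e_{d-1}\le(d+1)e_{d+1}/e_d+d\theta$. Divide by $d\theta$.

(b) Let $e_i'$ be the average product of $i$ distinct terms among the last $w$ odds, and define $e_i''$ likewise for the first $k-w$ odds. The ratio of the two laws of $N_w$ at the point $i$ is proportional to $e_i'e''_{d+1-i}$. This is nondecreasing in $i$, because $e'_{i+1}\ge\theta_{k-w+1}e'_i$ and $e''_{i+1}\le\theta_{k-w+1}e''_i$.
\end{proof}

\begin{lemma}\label{losses}
Let $d\ge1$ and $k=k_d\le n$. Define $\kappa$ and $\rho$ as in Lemma \ref{pb}, with $\theta=\theta_{k+1}$ if $k<n$ and $\theta=1$ if $k=n$. Then the lower bounds in \eqref{table} hold.
\end{lemma}

\begin{proof}
Write $m=m_d$, so that $bd-2\le m<bd$, and let $y=\zeta_d+b-u>9$. For $j\ge0$,
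\begin{align}
P(\Delta=d,\,J=k+j)=
\begin{cases}
P(D_{k+j}=d)\,q_{k+j+1}\,h_{k+j+1}(y-j)&\text{if }k+j<n,\\
P(D_n=d)&\text{if }k+j=n.
\end{cases} \label{exit}
\end{align}
In particular, $P_d=f_dq_{k+1}h_{k+1}(y)\le f_d/2$ if $k<n$, and $P_d=f_d$ if $k=n$.

\emph{The event $A_d$.} Let $2\le j\le5$ and $k+j\le n$. Allowing at most one decoy win at ranks $k+1,\dots,k+j$ gives
\[
P(D_{k+j}=d)\ge(1+j\kappa)f_d\prod_{i=1}^j(1-q_{k+i}).
\]
If $k+j<n$, then $\theta_{k+j+1}\ge\theta_{k+1}$ and $j$ applications of Lemma \ref{survive} give
\begin{align*}
q_{k+j+1}h_{k+j+1}(y-j)\prod_{i=1}^j(1-q_{k+i})
&\ge q_{k+1}h_{k+j+1}(y-j)\prod_{i=2}^{j+1}(1-q_{k+i})\\
&\ge2^{-j}H(9-j)\,q_{k+1}h_{k+1}(y).
\end{align*}
So the probability in \eqref{exit} is at least $(1+j\kappa)2^{-j}H(9-j)P_d$. If $k+j=n$, it is at least twice this, because $P_d\le f_d/2$. By \eqref{Yd}, the contribution of $J=k+j$ to $\ell_d(A_d)$ is thus at least $1+j\kappa$ times
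\[
(j-1)\,2^{-j}\,H(9-j)\,\frac{m+1}{m+1+j}.
\]
Using $z<0.501$, the last expression has the following lower bounds:
\[
\begin{array}{l|cccc}
 & j=2&j=3&j=4&j=5\\ \hline
d=1\ \ (m+1\ge9)&0.202&0.184&0.125&0.075\\
d\ge2\ \ (m+1\ge19)&0.224&0.212&0.149&0.092
\end{array}
\]
Summing over $j$ gives the first row of \eqref{table} when $n\ge k+5$. When $n=k+4$ the term $j=5$ is absent, but the term $j=4$ is larger and is counted twice.

\emph{The event $B_d$.} Let $B$ be the event that $D_k=d+1$, that $Z_l>u$ for all $l\ge k$, and, if $k<n$, that $H_{k+1}$ is a target win. Its probability is $f_{d+1}(1-q_{k+1})h_{k+1}(y)$ if $k<n$, and $f_{d+1}$ if $k=n$. In both cases $P(B)=\rho P_d$. On $B$ we have $S_d\le T_k=m-1$, so $\Delta<d$. For $d=1$ this means that $Y=-1$, and $\ell_1(B_1)\ge9\rho$ follows.

Now let $d\ge2$ and $\beta=\lfloor b\rfloor$. Suppose that $B$ occurs and that $N_w\ge2$ for some $w\le\beta-1$. Then the $d$-th decoy win has rank at least $k-w+1$, so $m-w+1\le S_{d-1}\le m-1$ and $b(d-1)-S_{d-1}-1\le w-b<0$. Hence $B_d$ occurs and $(m+1)Y^-\ge\beta-w$. Taking the smallest such $w$, we see that on $B$,
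\[
(m+1)\,Y^-1_{B_d}\ge\sum_{w=2}^{\beta-1}1\{N_w\ge2\}.
\]
The first $k$ labels have the same law given $B$ as given $D_k=d+1$, so Lemma \ref{pb}(b) applies. Under uniform placement we use the inequality $1\{N\ge2\}\ge\binom N2-2\binom N3$. As $(b+1)d-2\le k\le(b+1)d$, this yields
\begin{align*}
P(N_w\ge2\mid B)&\ge\binom w2\frac{(d+1)d}{k(k-1)}\Big(1-\frac{2(w-2)(d-1)}{3(k-2)}\Big)\\
&\ge\binom w2\frac1{(b+1)^2}-\binom w3\frac2{(b+1)^3}.
\end{align*}
The sum of these bounds over $w$ is
\[
\binom\beta3\frac1{(b+1)^2}\Big(1-\frac{\beta-3}{2(b+1)}\Big)\ge\binom\beta3\frac1{(\beta+2)^2}\cdot\frac{\beta+5}{2(\beta+1)}.
\]
The right side exceeds $0.568$ for $\beta=10$, $0.65$ for $\beta=11$, and $110/196>0.56$ for $\beta\ge12$. Hence $\ell_d(B_d)\ge0.56\rho$.

\emph{The event $C_d$.} Let $n=k+j$ with $0\le j\le3$. On $C_d$ we have $T_n=m+1+j$ and $Z_n\le-(b+j)$, so $(m+1)Y^-\ge(m+1)(b+j)/(m+2+j)\ge9$. Also $P(C_d)\ge2^{-j}f_{d-1}$, while $\kappa P_d$ equals $f_{d-1}$ if $j=0$ and is at most $f_{d-1}/2$ if $j\ge1$. Thus $P(C_d)\ge\kappa P_d/4$, and $\ell_d(C_d)\ge2.25\kappa$.
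\end{proof}

\section*{Lemmas for Theorem \ref{thm2}}

We keep the setting of the proof of Theorem \ref{thm2}(i). After a randomised probability integral transform, we may assume that the score $U$ is uniform on $[0,1]$ and that small scores come first. Let $\bar p\ge c\pi_0$ and $\bar q\ge(1-c)\pi_0$ be the probabilities of a target win and of a decoy win. Let $F_T$ and $F_D$ be the corresponding conditional distribution functions of $U$, which are continuous. Then
\begin{align}
s=\bar pF_T(s)+\bar qF_D(s),\qquad 1-s\ge\pi_0-\frac{\bar qF_D(s)}{1-c}, \label{mass}
\end{align}
where the inequality holds because $(1-c)P(\text{true null},\,U\le s)\le\bar qF_D(s)$.

Let $\xi_1<\dots<\xi_{T_n}$ be the values of $F_T(U)$ at the target wins, and $\gamma_1<\dots<\gamma_{D_n}$ the values of $F_D(U)$ at the decoy wins. Put $\xi_{T_n+1}=\gamma_{D_n+1}=1$. Given $D_n$, these are two independent samples of uniform order statistics, and they almost surely determine the scores. Almost surely, a level $d<D_n$ qualifies if and only if
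\begin{align}
\gamma_{d+1}>a_d, \label{qual}
\end{align}
where $a_d=F_D(F_T^{-1}(\xi_{m_d}))$, with $a_0=0$ and with $a_d=1$ if $m_d>T_n$. Whether a level $d\ge D_n$ qualifies is determined by $D_n$.

We use R\'enyi's representation \cite{renyi}. If $v_1<\dots<v_N$ are uniform order statistics and $v_{N+1}=1$, then the variables $\mathcal E_k=k\log(v_{k+1}/v_k)$, $k\le N$, are i.i.d.\ standard exponentials. We call them the R\'enyi variables of the sample, and we extend them beyond $k=N$ by exponentials that are independent of everything else. Note that
\begin{align}
\log\frac{(N+1)v_i}{i}=-\sum_{k=i}^N\frac{\mathcal E_k-1}{k}+O(1/i). \label{ren}
\end{align}
Under $\nu$ these variables are no longer independent. The next lemma shows that a polynomial distortion of their law is harmless.

\begin{lemma}\label{chain}
Let $M\ge1$ be an integer. Suppose that for every $k$ the $\nu$-law of $(\mathcal E_1,\dots,\mathcal E_k)$ is at most $4(1+k/M)^2$ times the law of $k$ i.i.d.\ standard exponentials. Then, with an absolute constant $C$, for all $w>0$,
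\[
\nu\Big(\sup_{l\ge i\ge M}\Big|\sum_{k=i}^l\frac{\mathcal E_k-1}k\Big|>\frac w{\sqrt M}\Big)\le\frac C{w^8}.
\]
\end{lemma}

\begin{proof}
For $j\ge0$ let $V_j$ be the same supremum restricted to $2^jM\le i\le l<2^{j+1}M$. For i.i.d.\ exponentials, the Doob and Marcinkiewicz--Zygmund inequalities give $E(V_j^8)=O((2^jM)^{-4})$. Passing to $\nu$ costs a factor $O(4^j)$, so $\|V_j\|_{L^8(\nu)}=O(2^{-j/4}M^{-1/2})$. The full supremum is at most $\sum_jV_j$, and Minkowski's and Markov's inequalities finish the proof.
\end{proof}

Let $\mathcal T_w$ be the event that
\begin{enumerate}[(I)]
\item $|\log(n\bar p\,\xi_i/i)|\le w/\sqrt b$ for $b/2\le i\le T_n+1$;
\item $n\gamma_i\le wi$ for $1\le i\le D_n+1$;
\item $\Delta<D_n$ and $n(\gamma_{\Delta+2}-\gamma_{\Delta+1})\ge1/w$.
\end{enumerate}

\begin{lemma}\label{typical}
For every $\eta>0$ there is a $w=w(\eta,c,\pi_0)$ such that $\nu(\mathcal T_w^c)\le\eta$ for large $b$.
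\end{lemma}

\begin{proof}
We discard four events, each of $\nu$-probability at most $\eta/4$. Implicit constants depend only on $\eta$, $c$ and $\pi_0$. By \eqref{nu} and Chebyshev's inequality,
\[
\nu\big(|D_n-n\bar q|>xn/\sqrt b\big)\le\frac{4n}b\cdot\frac{b}{4x^2n}=x^{-2}.
\]
After discarding this event for a suitable $x$, both $(T_n+1)/(n\bar p)$ and $(D_n+1)/(n\bar q)$ are $1+O(b^{-1/2})$.

For (I), let $A$ be an event determined by the first $k$ R\'enyi variables of $\xi$, and let $d_0=\lfloor2k/b\rfloor+1$. Under $P$, the event $A$ is independent of the collection $D_n$, $\gamma$, $(\xi_i)_{i>k}$. As $m_d>k$ for $d\ge d_0$, this collection determines which levels $d\ge d_0$ qualify, and so it determines $(\Delta+1)\vee d_0$. Hence
\[
W\nu(A)\le d_0\,E\Big(\frac{1_A}{(\Delta+1)\vee d_0}\Big)\le d_0P(A)W .
\]
So Lemma \ref{chain} applies with $M=\lceil b/2\rceil$, and \eqref{ren} gives (I).

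For (II), note that by \eqref{qual} the first $k$ R\'enyi variables of $\gamma$ are independent of which levels $d\ge k$ qualify. The same argument applies with $d_0=k$ and $M=1$.

For (III), fix $d$. Given $D_n>d$ and $\gamma_{d+1}$, the numbers
\[
v_i=\frac{\gamma_{d+1+i}-\gamma_{d+1}}{1-\gamma_{d+1}},\qquad1\le i\le D_n-d-1,
\]
are uniform order statistics. Let $\mathcal G^d$ be the vector of their first $k$ R\'enyi variables, treating the sample as empty if $D_n\le d$. Under $P$, this vector is independent of the collection $D_n$, $\xi$, $\gamma_{d+1}$, $(\gamma_i)_{i\ge d+k+2}$. It is therefore independent of the event that $d$ qualifies and no level above $d+k$ does. That event contains $\{\Delta=d\}$ and is contained in $\{d\le\Delta\le d+k\}$. So for any Borel set $A\subset\mathbb R^k$,
\[
W\nu(\mathcal G^\Delta\in A)\le P(\mathcal G^0\in A)\sum_{d\ge0}\frac{P(d\le\Delta\le d+k)}{d+1}\le(k+1)^2P(\mathcal G^0\in A)\,W .
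\]
In the last step we used that at most $k+1$ values of $d$ satisfy $d\le\Delta\le d+k$, and that each has $d+1\ge(\Delta+1)/(k+1)$.

We apply Lemma \ref{chain} with $M=1$ and discard a fourth event. As $\Delta+1\le4n/b$, on what remains we have $\Delta<D_n$ and $\gamma_{\Delta+1}\le1/2$ for large $b$. By \eqref{ren} with $i=1$,
\[
\log\frac{(D_n-\Delta)(\gamma_{\Delta+2}-\gamma_{\Delta+1})}{1-\gamma_{\Delta+1}}=O(1),
\]
which gives (III) after enlarging $w$.
\end{proof}

\begin{lemma}\label{double}
For every $\eta>0$ there is a $\delta=\delta(\eta,c,\pi_0)>0$ such that $\nu(\mathcal A)\le2\eta+\nu(\mathcal A')/\delta$ for large $b$.
\end{lemma}

\begin{proof}
Let $\mathcal F_k$ be the R\'enyi variables of $\gamma$. For $1\le d<D_n$ put
\[
\lambda_d=(d+1)\log(\gamma_{d+2}/a_d),\qquad\omega_d=(d+1)\log(\gamma_{d+1}/a_d)=\lambda_d-\mathcal F_{d+1},
\]
both being infinite if $a_d=0$. The density of $\nu$ depends only on $\Delta$, so $\nu$ and $P$ agree conditionally on $\Delta$.

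Condition on $\Delta=d$, $D_n>d$, and the values of $D_n$, $\xi$ and $(\gamma_i)_{i\ge d+2}$. By \eqref{qual}, $\mathcal F_{d+1}$ is then an exponential conditioned to be less than $\lambda_d$. Its density is decreasing, so $\omega_d<x$ has conditional probability at most $x/\lambda_d$.

Take $w$ from Lemma \ref{typical}. On $\mathcal T_w\cap\{\Delta\ge1\}$, (II) and (III) give
\[
\lambda_\Delta\ge\mathcal F_{\Delta+1}\ge(\Delta+1)\log\Big(1+\frac{w^{-2}}{\Delta+1}\Big)\ge\log(1+w^{-2})=:\lambda .
\]
Taking $x=\eta\lambda$ above, we conclude that
\[
\nu(\mathcal A,\ \Delta<D_n,\ \omega_\Delta\ge\eta\lambda)\ge\nu(\mathcal A)-2\eta .
\]

Now condition also on $\gamma_{d+1}$. This determines $\omega_d$ and whether $\mathcal A$ occurs, and it leaves $\mathcal F_d$ a standard exponential. If $\mathcal F_d<\omega_d/2$, then $\gamma_d=\gamma_{d+1}e^{-\mathcal F_d/d}>a_d$, so $S_{d-1}\ge m_d$. The lemma follows with $\delta=1-e^{-\eta\lambda/2}$.
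\end{proof}

\begin{lemma}\label{move}
For every fixed $w$ we have $\nu(\mathcal A'\cap\mathcal T_w)\le b^{1/2-\epsilon/4}\nu(\mathcal L)$ for large $b$.
\end{lemma}

\begin{proof}
Fix $d\ge1$ and work under $P$. Condition on $D_n>d$, on the scores $\Gamma_1<\dots<\Gamma_{d+1}$ of the first $d+1$ decoy wins, and on $g=S_d-S_{d-1}$. The other $N=n-d-1-g$ hypotheses are i.i.d., each conditioned either to be a target win with score below $\Gamma_d$, or to have score above $\Gamma_{d+1}$. These two possibilities have masses $\mu=\bar pF_T(\Gamma_d)$ and $\mu'=1-\Gamma_{d+1}$. So $S_{d-1}$ is binomial$(N,\mu/(\mu+\mu'))$. Let $\varphi$ be its mass function.

Let $\psi(x)$ be the probability, given also $S_{d-1}=x$, that no level above $d$ qualifies. This is the event that $bD(s)-T(s)-1>u$ for all $s\ge\Gamma_{d+1}$, where $D(s)$ and $T(s)$ count the decoy and target wins with score at most $s$. Replacing a target win below $\Gamma_d$ by any hypothesis above $\Gamma_{d+1}$ preserves this event. Hence $\psi$ is nonincreasing.

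Suppose that $\mathcal A'\cap\mathcal T_w\cap\{\Delta=d\}$ occurs, and put $x=S_{d-1}$ and $x'=N-x$. Then
\begin{align}
m_d\le x\le x+g<m_d+r. \label{window}
\end{align}
Moreover $d+1=O(x/b)$, $F_T(\Gamma_d)\le\xi_{x+1}$ and $\xi_{x+g}\le F_T(\Gamma_{d+1})\le\xi_{x+g+1}$. So (I), (II) and \eqref{mass} give
\[
n\mu\le x\big(1+O(b^{-1/2})\big),\quad n\Gamma_{d+1}=(x+g)\big(1+O(b^{-1/2})\big),\quad\mu'\ge\pi_0-O(1/b).
\]
The last two estimates show that $x'=n\mu'(1+O(b^{-1/2}))\ge(\pi_0-o(1))n$. As $x\ge b-u-1$ and $x+x'\le n$, we obtain
\begin{align}
\frac{x\mu'}{x'\mu}\ge1-O(b^{-1/2}),\qquad\frac1x+\frac1{x'}\le\frac n{xx'}\le\frac{1+o(1)}{\pi_0b}, \label{reg}
\end{align}
where the error terms can be taken to depend only on $b$, $w$, $c$ and $\pi_0$.

Let $\mathcal X$ be the set of $x\le N$ that satisfy \eqref{window} and \eqref{reg}. It is determined by the conditioning. For $x\in\mathcal X$ and large $b$,
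\begin{align*}
\log\frac{\varphi(x-r)}{\varphi(x)}&=r\log\frac{x\mu'}{x'\mu}+\sum_{i=0}^{r-1}\log\frac{1-i/x}{1+(i+1)/x'}\\
&\ge-O\big(\sqrt{\log b}\big)-(1+o(1))\frac{r^2}{2\pi_0b}\ \ge\ -\Big(\frac12-\frac\epsilon4\Big)\log b,
\end{align*}
because $(1-\epsilon/2)^2/2<1/2-\epsilon/4$.

Finally, suppose that $S_{d-1}=x-r$ with $x\in\mathcal X$, and that no level above $d$ qualifies. By \eqref{window} we have $S_d<m_d$, while
\[
b(d-1)-S_{d-1}-1\le u+r-b\le-b/2 .
\]
So $\Delta=d-1$ and $\mathcal L$ occurs. Conditionally, we therefore have
\begin{align*}
P(\mathcal A'\cap\mathcal T_w,\ \Delta=d)&\le\sum_{x\in\mathcal X}\varphi(x)\psi(x)\le b^{1/2-\epsilon/4}\sum_{x\in\mathcal X}\varphi(x-r)\psi(x-r)\\
&\le b^{1/2-\epsilon/4}P(\mathcal L,\ \Delta=d-1).
\end{align*}
By (III) the event on the left implies $D_n>d$, so the same inequality holds unconditionally. Divide its left side by $W(d+1)$ and its right side by $Wd$, and sum over $d\ge1$.
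\end{proof}

\end{document}
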